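\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[algo2e,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Bias of the last iterate in randomly-reshuffled SGLD\\ on nonconvex finite sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient Langevin dynamics (SGLD) samples from a density proportional to $\exp(-\frac1n\sum_i f_i)$ using one batch gradient per step. Most analyses draw the batches independently, whereas implementations usually sweep through them in a fresh random order on every pass. With independent batches, stepsize $h$ and gradient variance $\sigma^2$, the bias can be of order $h\sigma^2$, which is enough to cancel the computational gain of subsampling. An exact calculation for Gaussian targets suggests that reshuffling does much better. The known general bounds require strong convexity and do not show this improvement.

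We determine the worst-case bias of reshuffled SGLD, assuming only Lipschitz gradients and a log-Sobolev inequality for the target. In dimension $d$, with unit smoothness, $\sigma^2\geq d$ and $nh$ small, the total variation bias at the end of a pass is of order $h\sigma+nh^2\sigma^2$, up to logarithms and factors of the condition number. Both terms are necessary. At the noise level $\sigma^2\asymp nd$ typical of Bayesian posteriors, accuracy $\varepsilon$ therefore takes $\tilde O(\sqrt{d/\varepsilon})$ passes once $n\geq1/\varepsilon$. Independent batches, a fixed cyclic order and full gradients each need $\Omega(\sqrt d/\varepsilon)$ passes. The proof adapts the shifting argument behind last-iterate privacy bounds for nonconvex cyclic DP-SGD, which here takes the place of third derivatives.
\end{abstract}

\section{Introduction}

Stochastic gradient Langevin dynamics (SGLD) \cite{WT11} is a basic method for sampling from posterior distributions on large datasets. Each iteration takes a gradient step on one batch of data and adds Gaussian noise. At a constant stepsize the iterates do not converge to the target. The remaining error, called the bias, limits the stepsize and so determines the cost of the method.

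When batches are drawn independently, the bias is large. For typical posteriors, keeping it small requires a stepsize at which SGLD is no cheaper than the Langevin algorithm with full gradients \cite{NDH17,BDM18}. In practice, however, the batches are usually permuted and then read once each. Shaw and Whalley \cite{SW25} showed that for a Gaussian model this makes the error due to subsampling of second order in the stepsize, and they observed a reduced bias in experiments. To our knowledge, it has remained open whether the higher order persists for general targets, even strongly log-concave ones.

We answer this question by finding the order of the bias under reshuffling. Our bounds:
\begin{itemize}
\item[(i)] need no convexity, no derivatives beyond a Lipschitz gradient, and no uniform bound on the gradient noise;
\item[(ii)] show that the Gaussian behavior persists up to one first-order term, which is linear in the noise level and has no factor depending on the number of batches;
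\item[(iii)] are matched, up to logarithms, by lower bounds for well-conditioned targets.
\end{itemize}

\subsection{Background}

This subsection fixes the problem, the notation and the algorithm.

\medskip\noindent\textbf{Problem of interest}.
Given $n\geq2$ differentiable functions $f_i:\R^d\to\R$, one for each batch, we wish to sample from
\begin{equation}\label{eq:target}
\pi\propto e^{-V},\qquad V:=\frac1n\sum_{i=1}^n f_i .
\end{equation}
The gradient noise and its variance under the target are
\begin{equation}\label{eq:sigma}
\zeta_i:=\nabla f_i-\nabla V,\qquad \sigma^2:=\int\frac1n\sum_{i=1}^n|\zeta_i|^2\,d\pi .
\end{equation}
As motivation, suppose $V$ is a negative log-posterior and $f_i$ rescales the loss on the $i$-th batch by $n$. Then $\sigma^2$ is roughly $n$ times the trace of the total Fisher information. For a well-conditioned model with smoothness constant $M$ this gives $\sigma^2\asymp nMd$, which we call the \emph{posterior scaling}.

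\medskip\noindent\textbf{Common terminology}.
A \emph{pass} is a block of steps $pn,\dots,pn+n-1$. The batches are \emph{reshuffled} if every pass uses an independent uniform permutation of $[n]=\{1,\dots,n\}$. They are \emph{cyclic} if every pass uses the order $1,\dots,n$, and \emph{independent} if every step draws an independent uniform index. The unadjusted Langevin algorithm (ULA) uses the full gradient $\nabla V$ at every step.

\medskip\noindent\textbf{Common notation}.
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm, and $\|U\|=(\E|U|^2)^{1/2}$ for a random vector $U$. Total variation distance, relative entropy and Wasserstein distance are denoted by $\TV$, $\KL$ and $\mathcal W_p$. The semigroup of the Langevin diffusion $dx_t=-\nabla V(x_t)\,dt+\sqrt2\,dB_t$ is $(P_t)$. The letters $C,c$ stand for positive absolute constants, and $x\lesssim y$ means $x\leq Cy$.

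\medskip\noindent\textbf{SGLD variant}.
We study Algorithm~\ref{alg:rr}. The starting point, the permutations and the Gaussian vectors are mutually independent.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\caption{Randomly-reshuffled last-iterate SGLD}\label{alg:rr}
\KwIn{$\{f_i\}_{i=1}^n$, starting point $X_0$, stepsize $h$, number of passes $E$}
\For{$p=0,\dots,E-1$}{
draw a uniform permutation $(i_{pn},\dots,i_{pn+n-1})$ of $[n]$\;
\For{$k=pn,\dots,pn+n-1$}{
$X_{k+1}\gets X_k-h\nabla f_{i_k}(X_k)+\sqrt{2h}\,\xi_k$, where $\xi_k\sim\mathcal N(0,I)$\;
}}
\KwRet{$X_{En}$}
\end{algorithm2e}

\subsection{Outline of approach}

Our starting point comes from differential privacy. Privacy amplification by iteration \cite{FMTT18} compares two noisy iterations by cutting the displacement between them into pieces and hiding each piece in a different Gaussian increment. Kong and Ribero \cite{KR24} carried this argument, one pass at a time, to cyclic DP-SGD on nonconvex losses, where the update is only $L$-Lipschitz for some $L>1$. They showed that spreading a displacement over $r$ steps multiplies its cost in divergence by
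\[
\theta_L(r)=\frac{L^{2(r-1)}}{\sum_{j<r}L^{2j}} .
\]
For a Langevin step, $L=1+Mh$ and the noise variance is $2h$. A displacement $w$ then costs
\begin{equation}\label{eq:cost}
O\Big(\Big(M+\frac1{rh}\Big)|w|^2\Big)\qquad\text{instead of}\qquad O(|w|^2/h),
\end{equation}
and no convexity is needed.

\medskip\noindent\textbf{Our approach}.
We read \eqref{eq:cost} as a smoothness property of the law of an iterate. The form we need, with the displacement placed at the final time, is a discrete shift Harnack inequality \cite{Wang14,AC24}. It is proved in Lemma~\ref{lem:shift}.

\medskip\noindent\textit{Removing the displacement}.
Inside a pass, the accumulated gradient noise displaces the iterate by a centered vector $S$ of size about $\delta=\sqrt n\,h\sigma$. This vector returns to zero when the pass ends. We subtract it and compare what remains with the diffusion. Three errors are left: the Euler error, the change of $\zeta_i$ during the pass, and the effect of evaluating $\nabla V$ at a point displaced by $S$.

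\medskip\noindent\textit{Swapping one batch}.
The second error would be centered if the current index were independent of the past. Lemma~\ref{lem:swap} measures the dependence by comparing two runs whose histories differ in one batch, as one does for neighboring datasets. This produces the term $h\sigma$.

\medskip\noindent\textit{Shifting at every time scale}.
The third error is the main difficulty. Since $\nabla V$ is only Lipschitz, centering $S$ does not by itself reduce this error from $\delta$ to $\delta^2$. Nor can we apply \eqref{eq:cost} directly, because $S$ depends on the recent trajectory. In Lemma~\ref{lem:disp} we split the displacement into centered pieces according to how early they are determined. The piece that becomes known a time $t$ in advance has size $\delta\sqrt t$. By \eqref{eq:cost}, the noise injected during that time makes $\nabla V$ act as if its second derivative were of order $1/\sqrt t$. Each dyadic value of $t$ thus contributes $\delta^2$.

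\subsection{Related work}

We discuss convex targets, nonconvex targets and the techniques we borrow, in that order.

\medskip\noindent\textbf{Convex setting}.
The closest work is \cite{SW25}, which studies reshuffled SGLD for strongly convex potentials. Its general Wasserstein bound is at best of first order in $h$, with a coefficient that grows with the number of batches. The second-order behavior is derived there for a Gaussian model only. Paulin, Whalley, Chada and Leimkuhler \cite{PWCL25} obtain second-order bias for a different algorithm, a kinetic splitting scheme with symmetric forward and backward sweeps, under strong convexity and higher smoothness. Under strong convexity and Lipschitz gradients, Wasserstein bias of order $h$ was proved recently for ULA by Pedrotti and Whalley \cite{PeW26}, and for SGLD with independent batches by Paulin and Whalley \cite{PaW26}.

\medskip\noindent\textbf{Nonconvex setting}.
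Vempala and Wibisono \cite{VW19} analyzed ULA under a log-Sobolev inequality. Nonconvex analyses of SGLD include \cite{RRT17,LW22,DNR23}, all for independent batches. Variance reduction \cite{KS22} lowers the gradient noise by changing the algorithm, and we make no claim of optimality among such methods.

\medskip\noindent\textbf{Non-specialized analyses}.
Tracking the partial sums of the gradient noise is standard for reshuffled optimization \cite{MKR20}. The coupling by a transposition follows Nagaraj, Jain and Netrapalli \cite{NJN19}. The term $h\sigma$ corresponds to the implicit regularizer identified by Smith et al.\ \cite{SDBD21}. Our comparison with the diffusion is the weak error expansion of Talay and Tubaro \cite{TT90}, and the dyadic conditioning is in the spirit of stochastic sewing \cite{Le20,BDG21}.

\medskip\noindent\textbf{Summary table}.
Table~\ref{tab:summary} compares the ways of reading the data. Its first row is the Gaussian example: for the target $\mathcal N(0,I)$, ULA has stationary law $\mathcal N(0,(1-h/2)^{-1}I)$, and the distance between the two is given in \cite{DMR18}.

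\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Gradients & Worst-case $\TV$ bias & Passes when $\sigma^2=nd$ & Source\\
\midrule
full & $\Omega(h\sqrt d)$ & $\Omega(\sqrt d/\varepsilon)$ & known\\
independent & $\Omega(h\sigma^2)$ & $\Omega(d/\varepsilon)$ & known in substance; Theorem~\ref{thm:lower}(b)\\
cyclic & $\Omega(nh\sigma)$ & $\Omega(\sqrt{nd}/\varepsilon)$ & Theorem~\ref{thm:lower}(c)\\
\midrule
reshuffled & $\tilde\Theta(h\sigma+nh^2\sigma^2)$ & $\tilde\Theta\big(\sqrt{d/\varepsilon}+\sqrt{d/n}/\varepsilon\big)$ & Theorems~\ref{thm:main} and \ref{thm:lower}(a)\\
\bottomrule
\end{tabular}
\caption{Bias, capped at one, for small stepsizes, $M=1$, bounded condition number and $\sigma^2\geq d$. The third column counts the passes over the data needed to simulate one unit of diffusion time at a stepsize whose bias is at most a small $\varepsilon$.}
\label{tab:summary}
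\end{table}

\medskip\noindent\textbf{Technical nuances}.
An argument that bounds the effect of the displacement by its size gives a bias of order $\delta=\sqrt n\,h\sigma$ at best. In the posterior scaling this equals $nh\sqrt d$. That is also the bias of ULA with stepsize $nh$, which has the same cost, so such an argument cannot show a gain over full gradients. We replace $\delta$ by $\delta/\sqrt n+\delta^2$.

The injected noise is essential to this step. If $V'(x)=x+\max\{x,0\}$ and $S=\pm\delta$ with equal probability, then $\E V'(S)-V'(0)=\delta/2$. The cancellation appears only after averaging over the position of the iterate.

\medskip\noindent\textbf{Organization}.
Section~\ref{sec:results} states the assumptions and results. Appendix~\ref{app:main} proves the upper bounds, Appendix~\ref{app:lower} proves the lower bounds, and Appendix~\ref{app:params} chooses the stepsize.

\section{Bias bounds for reshuffled SGLD}\label{sec:results}

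We use two assumptions on \eqref{eq:target}:
\begin{itemize}
\item[(A1)] each $\nabla f_i$ is $M$-Lipschitz;
\item[(A2)] $\pi$ satisfies a log-Sobolev inequality with constant $\alpha>0$, that is,
\[
\KL(\mu\|\pi)\leq\frac1{2\alpha}\int\Big|\nabla\log\frac{d\mu}{d\pi}\Big|^2d\mu
\]
for every probability measure $\mu$ with a smooth density relative to $\pi$.
\end{itemize}
Together these imply $\sigma<\infty$ and $\kappa:=M/\alpha\geq1$. Assumption (A2) holds when $V$ is strongly convex, and it survives bounded perturbations of $V$. Throughout,
\[
L_h:=\log\frac{e}{Mh}.
\]

The first theorem compares the algorithm with the diffusion over a finite horizon. It does not use (A2), and the horizon enters linearly although the dynamics may be expansive.

\begin{theorem}\label{thm:finite}
Assume (A1), $nMh\leq1$ and $\E|X_0|^2<\infty$. Let $N=En$, and define
\[
G^2:=Md+\max_{0\leq p<E}\E\,\frac1n\sum_{i=1}^n|\nabla f_i(X_{pn})|^2,\qquad a:=h\sqrt M\,G .
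\]
Then the output of Algorithm~\ref{alg:rr} satisfies
\[
\TV\big(\Law(X_N),\ \Law(X_0)P_{Nh}\big)\leq C(1+MNh)\,L_h\,(a+na^2).
\]
If $V$ is convex, the same bound holds with $\sqrt M\,\mathcal W_1$ in place of $\TV$.
\end{theorem}

Under (A2) the bound becomes uniform in time. This is our main result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A2), $nMh\leq c/\kappa$ and $K_0:=\KL(\Law(X_0)\|\pi)<\infty$. Define
\[
a_*:=h\sqrt{M(\sigma^2+\kappa Md)} .
\]
For every $E$ with $\alpha nhE\geq\log(1+K_0)+L_h$,
\[
\TV\big(\Law(X_{En}),\pi\big)\leq C\kappa L_h^2\,(a_*+na_*^2).
\]
If $V$ is convex, the same bound holds with $\sqrt M\,\mathcal W_1$ in place of $\TV$.
\end{theorem}

The last theorem shows that this order cannot be improved, and that the other two ways of choosing batches do not attain it.

\begin{theorem}\label{thm:lower}
Let $n$ be even, $d\geq1$, $nMh\leq c$, $\sigma_0^2\geq M$ and $a_0:=h\sqrt M\sigma_0$. For each scheme below there are convex $f_1,\dots,f_n$ on $\R^d$, satisfying (A1)--(A2) with $\kappa=2$ and $\sigma\leq\sigma_0$, such that for every initial law $\liminf_{E\to\infty}\TV(\Law(X_{En}),\pi)$ is at least
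\begin{itemize}
\item[(a)] $cL_h^{-1/2}\min\{1,\ a_0+na_0^2\}$ for reshuffled batches;
\item[(b)] $c\min\{1,\ h\sigma_0^2\}$ for independent batches;
\item[(c)] $c\min\{1,\ na_0\}$ for cyclic batches.
\end{itemize}
\end{theorem}

We add three comments. First, when $\kappa=2$ and $\sigma_0^2\geq Md$, every instance with $\sigma\leq\sigma_0$ has $a_*\leq\sqrt3\,a_0$. Theorems~\ref{thm:main} and \ref{thm:lower}(a) then agree up to powers of $L_h$. The condition $\sigma_0^2\geq Md$ holds with a factor of order $n$ to spare in the posterior scaling.

Second, $na_0^2=(nMh)\cdot h\sigma_0^2$. Reshuffling thus multiplies the error of independent batches by $nMh$, the duration of one pass in units of $1/M$.

Third, the results concern iterates at the end of a pass and a fixed partition of the data into batches. We do not claim that the powers of $\kappa$ and $L_h$ are optimal, or that the term $na_*^2$ is sharp when $\sigma^2\ll Md$.

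\appendix

\section{Derivation of main results}\label{app:main}

We first prove three general lemmas, then bound the three errors made in one step, and finally sum over the steps.

The change of variables $x\mapsto\sqrt M x$ replaces $(M,h,\alpha,\sigma,G)$ by $(1,Mh,1/\kappa,\sigma/\sqrt M,G/\sqrt M)$. We therefore take $M=1$ in Appendices~\ref{app:main} and \ref{app:lower}, and write
\[
b:=\nabla V,\qquad H:=\nabla^2V,\qquad \A_s(z):=z-s\,b(z),\qquad \tau:=nh\leq1 .
\]
The map $b$ is $1$-Lipschitz, each $\zeta_i$ is $2$-Lipschitz, and $\sum_i\zeta_i=0$. In Appendices~\ref{app:general} and \ref{app:step} we also assume that the $f_i$ are smooth, with bounded derivatives of every order at least two. No constant depends on these bounds, and the assumption is removed in the proof of Theorem~\ref{thm:finite}.

\subsection{General operator analysis}\label{app:general}

The first lemma is the shifting argument. The drift may depend on the whole past.

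\begin{lemma}\label{lem:shift}
Let $Y_0$ be deterministic and $Y_{j+1}=Y_j-h\,b_j(Y_0,\dots,Y_j)+\sqrt{2h}\,\xi_j$, where the deterministic maps $b_j$ satisfy $|b_j(y)-b_j(y')|\leq5\max_l|y_l-y_l'|$. Fix $r\geq1$ and put $\lambda=1+1/(rh)$. For every $w\in\R^d$ and every bounded measurable $\Psi:\R^d\to\R^d$:
\begin{itemize}
\item[(a)] $\KL(\Law(Y_r+w)\|\Law(Y_r))\leq31\lambda|w|^2$;
\item[(b)] $|\E\Psi(Y_r+w)-\E\Psi(Y_r)|\lesssim\sqrt\lambda\,|w|\sup|\Psi|$;
\item[(c)] if $\Psi$ has a bounded continuous derivative, then $|\E\dv\Psi(Y_r)|\lesssim\sqrt{\lambda d}\,\sup|\Psi|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $r'=\min\{r,\lceil1/h\rceil\}$, so that $r'h\leq2$ and $1/(r'h)\leq\lambda$. Put $w_j=(j-r+r')_+\,w/r'$ and $Y_j'=Y_j+w_j$. Then $Y_0'=Y_0$ and $Y_r'=Y_r+w$. The process $Y'$ obeys the recursion of $Y$ with the additional term
\[
w_{j+1}-w_j+h\big(b_j(Y')-b_j(Y)\big).
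\]
This term is a function of $Y_0',\dots,Y_j'$. It vanishes for $j<r-r'$, and otherwise its norm is at most $(1/r'+5h)|w|\leq11|w|/r'$. By the chain rule, the relative entropy of the two paths is at most $r'(11|w|/r')^2/(4h)\leq31\lambda|w|^2$. Data processing gives (a).

(b) This follows from (a) and Pinsker's inequality.

(c) For densities $p,q$ we have $\int(\sqrt p-\sqrt q)^2\leq\KL(p\|q)$. Writing $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and using Cauchy--Schwarz, each coordinate of $\Psi$ satisfies
\[
|\E\Psi_l(Y_r+w)-\E\Psi_l(Y_r)|\leq\sqrt{31\lambda}\,|w|\,\big(\|\Psi_l(Y_r+w)\|+\|\Psi_l(Y_r)\|\big).
\]
Letting $w\to0$ along the $l$-th axis gives $|\E\partial_l\Psi_l(Y_r)|\lesssim\sqrt\lambda\,\|\Psi_l(Y_r)\|$. Sum over $l$ and apply Cauchy--Schwarz again.
\end{proof}

Call $g\in C_c^\infty(\R^d)$ a \emph{test function} if $|g|\leq1$, or if $V$ is convex and $|\nabla g|\leq1$. The diffusion gives test functions two derivatives, with bounds that involve neither $d$ nor $\nabla^3V$.

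\begin{lemma}\label{lem:smooth}
For every test function $g$ and every $t>0$,
\[
|\nabla P_tg|\leq\sqrt{1+1/t},\qquad|\nabla^2P_tg|_F\lesssim1+1/t .
\]
\end{lemma}

\begin{proof}
Since $H\succeq-I$, the reverse local Poincar\'e inequality \cite[Theorem 4.7.2]{BGL14} gives, for bounded smooth $\psi$,
\begin{equation}\label{eq:revP}
|\nabla P_r\psi|^2\leq\frac{P_r(\psi^2)}{1-e^{-2r}}\leq(1+1/r)\,P_r(\psi^2).
\end{equation}
This proves the first bound when $|g|\leq1$. In the convex case it follows from the gradient estimate $|\nabla P_tg|\leq P_t|\nabla g|$ \cite{BGL14}.

Summing \eqref{eq:revP} over the coordinates of a vector field $\Psi$ gives $|\nabla P_r\Psi|_F\leq\sqrt{1+1/r}\,\sup|\Psi|$. The field $\Psi_t=\nabla P_tg$ solves $\partial_t\Psi_t=(\Delta-b\cdot\nabla)\Psi_t-H\Psi_t$. With $s=\min\{t/2,1\}$, Duhamel's formula reads
\[
\Psi_t=P_s\Psi_{t-s}-\int_0^sP_r(H\Psi_{t-r})\,dr .
\]
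Hence $|\nabla\Psi_t|_F\leq\sqrt{1+2/t}\,\big(\sqrt{1+1/s}+\int_0^s\sqrt{1+1/r}\,dr\big)\lesssim1+1/t$.
\end{proof}

The third lemma is the classical variance bound for permutation sums \cite{H51}.

\begin{lemma}\label{lem:perm}
Let $(i_0,\dots,i_{n-1})$ be a uniform permutation of $[n]$, and let $y_{j,i}$ be deterministic vectors with $\sum_iy_{j,i}=0$ for every $j$. Then $\sum_jy_{j,i_j}$ has mean zero, and
\[
\E\Big|\sum_jy_{j,i_j}\Big|^2\leq\frac2n\sum_{j,i}|y_{j,i}|^2 .
\]
\end{lemma}

\begin{proof}
Each $i_j$ is uniform, so the mean is zero. For $j\neq j'$ we have $\E\langle y_{j,i_j},y_{j',i_{j'}}\rangle=-\frac1{n(n-1)}\sum_i\langle y_{j,i},y_{j',i}\rangle$. The second moment therefore equals $\frac1{n-1}\sum_{j,i}|y_{j,i}|^2-\frac1{n(n-1)}\sum_i|\sum_jy_{j,i}|^2$.
\end{proof}

\subsection{SGLD operator analysis}\label{app:step}

We work in the setting of Theorem~\ref{thm:finite}. Define $\Gamma\geq0$ by
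\[
\Gamma(x)^2:=d+\frac1n\sum_i|\nabla f_i(x)|^2=d+|b(x)|^2+\frac1n\sum_i|\zeta_i(x)|^2 .
\]
The function $\Gamma$ is $1$-Lipschitz, and $\|\Gamma(X_{pn})\|\leq G$ for $p<E$. Put
\[
\delta:=\sqrt n\,a,\qquad\text{so that}\qquad a=hG\geq h\sqrt d,\qquad\delta^2=h\tau G^2 .
\]

Fix a step $k<N$. Let $o=n\lfloor k/n\rfloor$ be the first step of its pass, and let $\omega$ be the permutation used in that pass. Define
\[
S_k:=h\sum_{j=o}^{k-1}\zeta_{i_j}(X_o),\qquad W_k:=X_k+S_k,\qquad\eta_k:=\zeta_{i_k}(X_k)-\zeta_{i_k}(X_o),
\]
and set $W_N:=X_N$. We have $W_k=X_k$ whenever $n$ divides $k$. Since $\sum_i\zeta_i(X_o)=0$, the recursion
\begin{equation}\label{eq:W}
W_{k+1}=W_k-h\big(b(X_k)+\eta_k\big)+\sqrt{2h}\,\xi_k
\end{equation}
holds at every step, including the last step of a pass.

We also need two objects that are independent of $\omega$. The first is
\[
R:=\tau\,\Gamma(X_o)+\sqrt{2h}\max_{o\leq j\leq o+n}\Big|\sum_{l=o}^{j-1}\xi_l\Big| .
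\]
The second is the process $Y$ that switches to full gradients at time $o$:
\[
Y_j:=X_j\quad(j\leq o),\qquad Y_{j+1}:=\A_h(Y_j)+\sqrt{2h}\,\xi_j\quad(o\leq j<o+n).
\]

\begin{lemma}\label{lem:moments}
The following estimates hold.
\begin{itemize}
\item[(a)] $\E R^2\leq2\tau^2\E\Gamma(X_o)^2+16\tau d\lesssim\tau G^2$. For every value of $\omega$ and all $o\leq j\leq o+n$,
\[
|X_j-X_o|\leq3R,\qquad|Y_j-X_o|\leq3R,\qquad|\eta_k|\leq6R,\qquad|S_k|\leq R .
\]
\item[(b)] $\|S_k\|\lesssim\delta$.
\item[(c)] If $0\leq j'\leq j\leq k$ and $(j-j')h\leq1$, then $\|\Gamma(Y_j)\|\lesssim G$ and $\|Y_j-Y_{j'}\|\lesssim G\sqrt{(j-j')h}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The moment bound is Doob's inequality. Each index occurs once in the pass, and both $h\sum_i|\nabla f_i(X_o)|$ and $h\sum_i|\zeta_i(X_o)|$ are at most $\tau\Gamma(X_o)$. This bounds $S_k$ and gives $|X_j-X_o|\leq R+h\sum_{l=o}^{j-1}|X_l-X_o|$. Gr\"onwall's inequality yields $|X_j-X_o|\leq e^\tau R\leq3R$. The same argument applies to $Y$. The bound on $\eta_k$ follows because $\zeta_{i_k}$ is $2$-Lipschitz.

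(b) Apply Lemma~\ref{lem:perm} conditionally on $X_o$.

(c) The first bound follows from (a), applied to the pass containing $j$. Each index $i_j$ is uniform and independent of the iterate at the start of its pass, so (a) also gives $\|\nabla f_{i_j}(X_j)\|\lesssim G$. The drift in every step of $Y$ thus has $L^2$ norm $O(hG)$. With $t=(j-j')h\leq1$ we obtain $\|Y_j-Y_{j'}\|\lesssim tG+\sqrt{td}\lesssim G\sqrt t$.
\end{proof}

Now fix a test function $g$ and define, with $\xi\sim\mathcal N(0,I)$,
\[
u_k:=P_{(N-k)h}\,g,\qquad v_k(z):=\E u_{k+1}(z+\sqrt{2h}\,\xi),\qquad\varphi_k:=(\nabla v_k)\circ\A_h,
\]
\[
\Lambda_k:=1+\frac1{(k+1)h}+\frac1{(N-k)h}.
\]
Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:phi}
\sup|\varphi_k|\lesssim\sqrt{\Lambda_k},\qquad\operatorname{Lip}(\varphi_k)\lesssim\Lambda_k,\qquad\sup|\nabla^2v_k|_F\lesssim\Lambda_k .
\end{equation}
For $k\leq N-2$ we apply the lemma to $u_{k+1}$. For $k=N-1$ we apply it with $V=0$ and $t=h$.

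The next lemma bounds the Euler error.

\begin{lemma}\label{lem:euler}
$\big|\E[v_k(\A_h(W_k))-u_k(W_k)]\big|\lesssim h\Lambda_k\,a$.
\end{lemma}

\begin{proof}
Write $W=W_k$ and $\phi_s=\nabla P_{(N-k)h-s}\,g$, and let $\xi\sim\mathcal N(0,I)$ be independent of everything else. It\^o's formula along $s\mapsto\A_s(W)+\sqrt2B_s$ shows that the expectation in the statement equals $\int_0^hI_s\,ds$, where
\[
I_s:=\E\big\langle\phi_s(\A_s(W)+\sqrt{2s}\,\xi),\ b(\A_s(W)+\sqrt{2s}\,\xi)-b(W)\big\rangle .
\]
Lemma~\ref{lem:moments}(a) gives $\|b(W)\|\lesssim G$. Hence $|I_s|\lesssim(h-s)^{-1/2}\sqrt h\,G$, and the integral is $O(a)$. This settles $k\in\{0,N-1\}$, where $h\Lambda_k\geq1$.

Let $1\leq k\leq N-2$, so that $|\phi_s|\lesssim\sqrt{\Lambda_k}$ and $|\nabla\phi_s|_F\lesssim\Lambda_k$. Replacing $b(\A_s(W)+\sqrt{2s}\,\xi)$ by $b(W+\sqrt{2s}\,\xi)$ changes $I_s$ by $O(\sqrt{\Lambda_k}\,a)$. The resulting expression equals
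\[
\sqrt{2s}\int_0^1\E\langle\Psi_\theta(W,\xi),\xi\rangle\,d\theta,\qquad
\Psi_\theta(z,\xi):=H(z+\theta\sqrt{2s}\,\xi)\,\phi_s(\A_s(z)+\sqrt{2s}\,\xi).
\]
Gaussian integration by parts turns $\E\langle\Psi_\theta,\xi\rangle$ into $\E\dv_\xi\Psi_\theta$. By the chain rule,
\[
\dv_\xi\Psi_\theta=\sqrt{2s}\,\Big(\theta\dv_z\Psi_\theta+\tr\big[H\,\nabla\phi_s\,(I-\theta\nabla\A_s)\big]\Big),
\]
where $H$ and $\nabla\phi_s$ are evaluated at the same points as in $\Psi_\theta$. The trace is at most $3\sqrt d\,|\nabla\phi_s|_F\lesssim\sqrt d\,\Lambda_k$ in absolute value.

To bound the divergence in $z$, condition on $\xi$, on $X_0$ and on all permutations. The drift in \eqref{eq:W} is then
\[
b(X_k)+\eta_k=\nabla f_{i_k}\Big(W_k-h\sum_{j=o}^{k-1}\zeta_{i_j}(W_o)\Big)-\zeta_{i_k}(W_o).
\]
This is a Lipschitz function of the path of $W$ with constant $1+2\tau+2\leq5$, and the same is true at every earlier step. Lemma~\ref{lem:shift}(c) with $r=k$ gives $|\E\dv_z\Psi_\theta(W,\xi)|\lesssim\sqrt d\,\Lambda_k$. Altogether, $|I_s|\lesssim\sqrt{\Lambda_k}\,a+h\sqrt d\,\Lambda_k\lesssim\Lambda_ka$.
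\end{proof}

The residual $\eta_k$ is controlled by swapping one batch.

\begin{lemma}\label{lem:swap}
$|\E\langle\varphi_k(W_k),\eta_k\rangle|\lesssim\Lambda_k(a+\delta^2)$.
\end{lemma}

\begin{proof}
Let $J$ be uniform on $\{o,\dots,o+n-1\}$ and independent of everything else. Use primes for the run with the same Gaussian vectors in which the indices at positions $k$ and $J$ are exchanged. This run has the same law as the original one, and $\eta_k'=\zeta_{i_J}(X_k')-\zeta_{i_J}(X_o)$.

Put $\eta^*=\zeta_{i_J}(X_k)-\zeta_{i_J}(X_o)$. Averaging over $J$ gives $\E\langle\varphi_k(W_k),\eta^*\rangle=0$. Since $|\eta^*|\leq6R$ and $|\eta_k'-\eta^*|\leq2|X_k'-X_k|$, we get from \eqref{eq:phi}
\begin{align}
|\E\langle\varphi_k(W_k),\eta_k\rangle|
&=\big|\E\big[\langle\varphi_k(W_k'),\eta_k'\rangle-\langle\varphi_k(W_k),\eta^*\rangle\big]\big|\notag\\
&\lesssim\sqrt{\Lambda_k}\,\|X_k'-X_k\|+\Lambda_k\|W_k'-W_k\|\,\|R\| .\label{eq:swap}
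\end{align}

If $J\geq k$, the two runs agree up to time $k$. If $J<k$, the only step before $k$ at which they use different batches is step $J$. Let
\[
D:=|\nabla f_{i_k}(X_o)|+|\nabla f_{i_J}(X_o)|+6R .
\]
Both indices are uniform and independent of $X_o$, so $\|D\|\lesssim G$. We have $|X_{J+1}'-X_{J+1}|\leq hD$, and each later step expands distances by at most $1+h$. Thus $|X_j'-X_j|\leq3hD$ for all $j\leq k$.

In \eqref{eq:W}, the increments of $W'$ and $W$ differ by $h|\eta_J'-\eta_J|\leq12hR$ at step $J$. At a step $J<j<k$ they differ by $h|\nabla f_{i_j}(X_j')-\nabla f_{i_j}(X_j)|\leq3h^2D$. Hence $|W_k'-W_k|\leq12hR+3\tau hD$.

We conclude that $\|X_k'-X_k\|\lesssim a$ and $\|W_k'-W_k\|\,\|R\|\lesssim h\tau G^2=\delta^2$. Substitute these into \eqref{eq:swap}.
\end{proof}

The central estimate shows that the displacement $W_k-X_k$, which has size $\delta$, acts only at second order.

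\begin{lemma}\label{lem:disp}
$|\E\langle\varphi_k(W_k),b(W_k)-b(X_k)\rangle|\lesssim(\Lambda_k+L_h\sqrt{\Lambda_k})\,\delta^2$.
\end{lemma}

\begin{proof}
The left side vanishes when $k=o$, so let $k>o$. Write $\varphi=\varphi_k$ and $\Lambda=\Lambda_k$.

\smallskip\noindent\emph{Step 1: make the path independent of $\omega$.}
For a path $z=(z_l)$ and $o\leq j\leq k$, let
\[
F_j(z):=-h\sum_{l=o}^{j-1}\zeta_{i_l}(z_l).
\]
Define $Z_j:=X_j$ for $j\leq o$ and, recursively, $Z_j:=X_j-F_j(Z)$ for $o<j\leq k$. For $o\leq j<k$ this gives
\begin{equation}\label{eq:Z}
Z_{j+1}=\A_h(Z_j)+h\rho_j+\sqrt{2h}\,\xi_j,\qquad\rho_j:=\nabla f_{i_j}(Z_j)-\nabla f_{i_j}\big(Z_j+F_j(Z)\big),
\end{equation}
and $|\rho_j|\leq|F_j(Z)|$.

Since $Y$ is independent of $\omega$, Lemmas~\ref{lem:perm} and \ref{lem:moments}(c) give $\|F_j(Y)\|\lesssim\delta$. Let $y_j=\|Z_j-Y_j\|+\|F_j(Z)\|$. By \eqref{eq:Z} and the Lipschitz bounds,
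\[
\|Z_j-Y_j\|\leq h\sum_{l=o}^{j-1}y_l,\qquad\|F_j(Z)\|\leq\|F_j(Y)\|+2h\sum_{l=o}^{j-1}y_l .
\]
Gr\"onwall's inequality yields $y_j\lesssim\delta$.

In particular, $\|W_k-Z_k\|\leq\|F_k(Z)\|+\|S_k\|\lesssim\delta$. Since $|b(W_k)-b(X_k)|\leq|S_k|$, replacing $\varphi(W_k)$ by $\varphi(Z_k)$ in the statement costs $O(\Lambda\delta^2)$. What remains is $\E\Phi(Z)$, where
\[
\Phi(z):=\big\langle\varphi(z_k),\ b(z_k+F_k(z)+S_k)-b(z_k+F_k(z))\big\rangle .
\]

Condition on $\omega$ and on the history up to time $o$. Then $S_k$ is fixed and $\sup|\Phi|\lesssim\sqrt\Lambda\,|S_k|$. By \eqref{eq:Z} and the chain rule, the relative entropy of the conditional law of $(Z_j)_{j\leq k}$ with respect to that of $(Y_j)_{j\leq k}$ is the conditional expectation of $\frac h4\sum_{j=o}^{k-1}|\rho_j|^2$. Its mean is $O(\tau\delta^2)$. Pinsker's inequality and Cauchy--Schwarz now give
\[
|\E\Phi(Z)-\E\Phi(Y)|\lesssim\sqrt\Lambda\,\|S_k\|\sqrt\tau\,\delta\lesssim\Lambda\delta^2 .
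\]

It therefore suffices to prove
\begin{equation}\label{eq:goal}
\big|\E\langle\varphi(Y_k),\ b(Y_k+A(Y))-b(Y_k)\rangle\big|\lesssim(\Lambda+L_h\sqrt\Lambda)\,\delta^2
\end{equation}
for each of the two path functionals
\[
A(z)=-h\sum_{j=o}^{k-1}\zeta_{i_j}(z_j)\qquad\text{and}\qquad A(z)=-h\sum_{j=o}^{k-1}\big(\zeta_{i_j}(z_j)-\zeta_{i_j}(z_o)\big).
\]
Indeed, $\E\Phi(Y)$ is the difference of the two resulting expectations.

\smallskip\noindent\emph{Step 2: split the displacement by time scale.}
Let $q\geq0$ be the largest integer with $2^q\leq\min\{k,1/h\}$, and put $t_l=2^lh$. Then $q\lesssim L_h$, $t_q\leq1$ and $1/t_q\lesssim\Lambda$.

For $0\leq l\leq q$, let $A^l$ be the value of $A$ on the stopped path $(Y_{\min\{j,\,k-2^l\}})_j$. Set $A^{q+1}=0$. Since $A(z)$ does not involve $z_k$, we have $A^0=A(Y)$. Apply Lemma~\ref{lem:perm} to $\omega$ with all other randomness fixed, and then use Lemma~\ref{lem:moments}(c). This shows that each $A^l$ has mean zero over $\omega$, and that
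\begin{equation}\label{eq:pieces}
\|A^l\|\lesssim\delta\quad(l\leq q),\qquad\|A^l-A^{l+1}\|\lesssim\delta\sqrt{t_l}\quad(l<q).
\end{equation}
For the second bound, note that the two stopped paths differ by $O(G\sqrt{t_l})$ in $L^2$ at every index, and that the $\zeta_i$ are $2$-Lipschitz.

\smallskip\noindent\emph{Step 3: shift at each scale.}
Let $\mathcal G_l$ be generated by $X_0$, the permutations of the earlier passes, and the vectors $\xi_j$ with $j<k-2^l$. Define the random function
\[
\psi_l(w):=\E\big[\langle\varphi(Y_k),b(Y_k+w)\rangle\,\big|\,\mathcal G_l\big].
\]
Both $A^l$ and $A^{l+1}$ are determined by $\mathcal G_l$ and $\omega$, and the later Gaussian vectors are independent of these. The expectation in \eqref{eq:goal} therefore equals
\[
\sum_{l=0}^q\E\big[\psi_l(A^l)-\psi_l(A^{l+1})\big].
\]

Differentiating in $w$ gives
\begin{align*}
\nabla\psi_l(w)-\nabla\psi_l(0)
&=\E\big[H(Y_k+w)\big(\varphi(Y_k)-\varphi(Y_k+w)\big)\,\big|\,\mathcal G_l\big]\\
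&\quad+\E\big[(H\varphi)(Y_k+w)-(H\varphi)(Y_k)\,\big|\,\mathcal G_l\big].
\end{align*}
The first term is $O(\Lambda|w|)$ by \eqref{eq:phi}. Given $\mathcal G_l$, the last $2^l$ steps of $Y$ satisfy the hypotheses of Lemma~\ref{lem:shift}. Part (b) of that lemma bounds the second term by $O(\sqrt{\Lambda/t_l}\,|w|)$. Consequently, for all $w,w'$,
\[
\big|\psi_l(w)-\psi_l(w')-\langle\nabla\psi_l(0),w-w'\rangle\big|\lesssim\big(\Lambda+\sqrt{\Lambda/t_l}\big)\,(|w|+|w'|)\,|w-w'| .
\]

Take $w=A^l$ and $w'=A^{l+1}$. The linear term has mean zero, because $\nabla\psi_l(0)$ does not depend on $\omega$. By \eqref{eq:pieces}, a scale $l<q$ contributes $O((\Lambda\sqrt{t_l}+\sqrt\Lambda)\delta^2)$. The scale $l=q$ contributes $O((\Lambda+\sqrt{\Lambda/t_q})\delta^2)=O(\Lambda\delta^2)$. Since $\sum_l\sqrt{t_l}\lesssim1$ and $q\lesssim L_h$, summing over $l$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Bias bounds}

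We now add up the errors of the individual steps.

\subsubsection{Proof of Theorem~\ref{thm:finite}}

\begin{proof}
Suppose first that the $f_i$ are smooth, and let $g$ be a test function. Rewrite \eqref{eq:W} as
\[
W_{k+1}=\A_h(W_k)+h\beta_k+\sqrt{2h}\,\xi_k,\qquad\beta_k:=b(W_k)-b(X_k)-\eta_k .
\]
Lemma~\ref{lem:moments}(a) gives $|\beta_k|\leq7R$, so $h\,\E|\beta_k|^2\lesssim\delta^2$. The vector $\xi_k$ is independent of $(W_k,\beta_k)$. Taylor's formula and \eqref{eq:phi} then give
\begin{align*}
\E u_{k+1}(W_{k+1})&=\E v_k(\A_h(W_k)+h\beta_k)\\
&=\E v_k(\A_h(W_k))+h\,\E\langle\varphi_k(W_k),\beta_k\rangle+O(h\Lambda_k\delta^2).
\end{align*}
By Lemmas~\ref{lem:euler}, \ref{lem:swap} and \ref{lem:disp},
\[
|\E u_{k+1}(W_{k+1})-\E u_k(W_k)|\lesssim h\big(\Lambda_k+L_h\sqrt{\Lambda_k}\big)(a+\delta^2).
\]
With $T=Nh$, we have $h\sum_k\Lambda_k\leq T+2+2\log N\lesssim T+L_h$ and $h\sum_k\sqrt{\Lambda_k}\leq T+4\sqrt T$. Since $W_0=X_0$ and $W_N=X_N$, summing over $k$ yields
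\begin{equation}\label{eq:weak}
|\E g(X_N)-\E P_Tg(X_0)|\lesssim(1+T)L_h(a+na^2).
\end{equation}

For general $f_i$, convolve each with a smooth compactly supported mollifier. This preserves (A1), and it preserves convexity of $V$ when that holds. The gradients converge uniformly as the mollifier shrinks. By Gr\"onwall's inequality, the iterates and the diffusion converge in $L^2$ over the finite horizon, and $G$ converges too. So \eqref{eq:weak} passes to the limit. Taking the supremum over each kind of test function proves the two claims.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We use the following known facts, stated for $M=1$ and $\alpha=1/\kappa$.
\begin{itemize}
\item[(F1)] $\int|b|^2d\pi\leq d$, and $\KL(\mu P_t\|\pi)\leq e^{-2t/\kappa}\KL(\mu\|\pi)$ \cite{VW19}.
\item[(F2)] $\mathcal W_2^2(\mu,\pi)\leq2\kappa\KL(\mu\|\pi)$ \cite{OV00}.
\item[(F3)] Let $x_t=x_0-tm+\sqrt2B_t$, where $(x_0,m)$ is square integrable and independent of the Brownian motion $B$, and let $\mu_t=\Law(x_t)$. Then \cite{VW19,BCESZ22}
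\[
\frac d{dt}\KL(\mu_t\|\pi)\leq-\frac34\int\Big|\nabla\log\frac{d\mu_t}{d\pi}\Big|^2d\mu_t+\E|b(x_t)-m|^2 .
\]
\end{itemize}

We first bound $G$ uniformly in time. Let $K_p=\KL(\Law(X_{pn})\|\pi)$ and $G_*^2=\sigma^2+\kappa d$, so that $a_*=hG_*$. Since $\Gamma$ is $1$-Lipschitz, (F1) and (F2) give
\begin{equation}\label{eq:GammaK}
\E\Gamma(X_{pn})^2\leq2(2d+\sigma^2)+4\kappa K_p .
\end{equation}

Apply (F3) to each step of \eqref{eq:W} in pass $p$, with $x_0=W_k$ and $m=b(X_k)+\eta_k$. Lemma~\ref{lem:moments}(a), whose proof used only (A1), gives $h|m|\lesssim R$. For $t\leq h$ it follows that
\[
\E|b(x_t)-m|^2\leq\E\big(|S_k|+h|m|+\sqrt2|B_t|+|\eta_k|\big)^2\lesssim\tau d+\tau^2\,\E\Gamma(X_{pn})^2 .
\]
Use (A2), integrate over the pass, and recall that $W=X$ at both of its ends. Together with \eqref{eq:GammaK}, this gives
\[
K_{p+1}\leq\big(e^{-3\tau/(2\kappa)}+C\kappa\tau^3\big)K_p+C(\tau^2d+\tau^3\sigma^2).
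\]
We have $\kappa\tau^3=(\kappa\tau)^2\,\tau/\kappa$. So if $\kappa\tau\leq c$ with $c$ small enough, the first factor is at most $e^{-\tau/\kappa}$. Iterating,
\[
K_p\leq e^{-p\tau/\kappa}K_0+C\kappa(\tau d+\tau^2\sigma^2)\leq e^{-p\tau/\kappa}K_0+CG_*^2/\kappa .
\]
Since $G_*^2\geq\kappa$, every $p\geq p_0:=\lceil(\kappa/\tau)\log(1+K_0)\rceil$ satisfies
\begin{equation}\label{eq:unif}
\kappa K_p\lesssim G_*^2,\qquad\E\Gamma(X_{pn})^2\lesssim G_*^2 .
\end{equation}

Now let $p_1=\lceil(\kappa/\tau)\log(1/h)\rceil$ and $T=p_1\tau\leq\kappa L_h$. As $\kappa/\tau\geq2$, the hypothesis on $E$ implies $E\geq p_0+p_1$. Let $\mu=\Law(X_{(E-p_1)n})$. Apply Theorem~\ref{thm:finite} to the last $p_1$ passes. By \eqref{eq:unif},
\[
\TV(\Law(X_{En}),\mu P_T)\lesssim\kappa L_h^2(a_*+na_*^2),
\]
and the same holds for $\mathcal W_1$ when $V$ is convex. Finally, Pinsker's inequality, (F1) and (F2) bound both $\TV(\mu P_T,\pi)$ and $\mathcal W_1(\mu P_T,\pi)$ by
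\[
e^{-T/\kappa}\sqrt{2\kappa K_{E-p_1}}\lesssim hG_*=a_* .
\]
The triangle inequality completes the proof.
\end{proof}

\section{Lower bounds}\label{app:lower}

This appendix proves Theorem~\ref{thm:lower}. It suffices to treat $d=1$. Further coordinates can be given the same standard Gaussian potential in every $f_i$, which changes neither $\sigma$ nor $\kappa$ and cannot decrease the distance.

Let $m=n/2$, and put $s_i=-1$ for $i\leq m$ and $s_i=1$ for $i>m$. For a parameter $\varsigma\geq0$, we use three instances:
\begin{align*}
\text{(I)}\quad&f_i'(x)=\tfrac12(1+s_i)\,x+\varsigma s_i,\\
\text{(II)}\quad&f_i'(x)=\tfrac34x+\tfrac14\big(\sqrt{1+x^2}-1\big)+\varsigma s_i,\\
\text{(III)}\quad&f_i'(x)=x+\varsigma s_i .
\end{align*}
In each of them $0\leq f_i''\leq1$ and $V''\geq1/2$, so (A1)--(A2) hold with $\kappa=2$. In (I) we have $\pi=\mathcal N(0,2)$ and $\sigma^2=\varsigma^2+1/2$. In (II) and (III) we have $\sigma=\varsigma$.

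In every case considered below, the passes are i.i.d.\ random maps with Lipschitz constant at most $e^{-\tau/2}$. Hence $X_{En}$ converges weakly to a limit that does not depend on the start. Total variation is lower semicontinuous, so it is enough to bound the distance from this limit to $\pi$. We may take $X_0=0$.

We begin with a moment estimate. Write $\|\cdot\|_p$ for the $L^p$ norm. For the rest of this appendix, put $\delta=\sqrt n\,h\varsigma$.

\begin{lemma}\label{lem:tails}
Consider (I) or (II) with reshuffled batches. Let $X^0$ be the run with $\varsigma=0$ and the same permutations and Gaussian vectors, and put $D_k=X_k-X_k^0$. For all $k$ and $p\geq1$ we have $\|X_k^0\|_p\lesssim\sqrt p$. Moreover, $\|D_k\|_p\lesssim\sqrt p\,\delta$, even conditionally on the Gaussian vectors.
\end{lemma}

\begin{proof}
Let $\gamma_k\in[0,1]$ be any difference quotients of the functions $f_{i_k}'$. In both instances they sum to at least $n/2$ over a pass. Hence
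\begin{equation}\label{eq:prod}
\prod_{l=j}^{k-1}(1-h\gamma_l)\leq3e^{-(k-j)h/2}.
\end{equation}
Given the permutations, \eqref{eq:prod} shows that $X_k^0$ is a $C$-Lipschitz function of $(\xi_0,\dots,\xi_{k-1})$. In (I) its conditional mean is zero. In (II) it does not depend on the permutations, and $\E(X_{k+1}^0)^2\leq(1-h/2)^2\E(X_k^0)^2+2h$ gives $\E(X_k^0)^2\leq4$. Gaussian concentration proves the first claim.

For the second, let $S_k=h\varsigma\sum_{j<k}s_{i_j}$ and $U_k=D_k+S_k$. Complete passes contribute nothing to $S_k$. Hoeffding's inequality for sampling without replacement \cite{H63} therefore gives $\|S_k\|_p\lesssim\sqrt p\,\delta$. For suitable difference quotients,
\begin{equation}\label{eq:U}
U_{k+1}=U_k-h\gamma_kD_k=(1-h\gamma_k)U_k+h\gamma_kS_k .
\end{equation}
By \eqref{eq:prod}, $|U_k|\lesssim h\sum_{j<k}e^{-(k-j)h/2}|S_j|$. Minkowski's inequality finishes the proof.
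\end{proof}

Instance (I) is responsible for the first-order term.

\begin{lemma}\label{lem:first}
In (I), the limiting mean has absolute value at least $h\varsigma/4$ for reshuffled batches, and at least $(m+1)h\varsigma/4$ for cyclic batches.
\end{lemma}

\begin{proof}
Put $r=1-h$. Apart from the centered Gaussian increment, a step with $s_i=1$ maps $x$ to $rx-h\varsigma$, and a step with $s_i=-1$ maps $x$ to $x+h\varsigma$. A pass therefore multiplies $x$ by $r^m$. It also adds $-h\varsigma s_ir^l$ for each batch $i$, where $l$ is the number of positive batches that come after $i$.

For the positive batches, $l$ takes each value in $\{0,\dots,m-1\}$ once. For a negative batch, $l=m$ in the cyclic order, while $l$ is uniform on $\{0,\dots,m\}$ under reshuffling. The expected additive term is thus $-h\varsigma\Sigma$ in the cyclic case and $-h\varsigma\Sigma/(m+1)$ in the reshuffled case, where
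\[
\Sigma:=\sum_{l=0}^{m-1}(r^l-r^m)\geq\tfrac12r^mhm(m+1).
\]
The limiting mean is the additive term divided by $1-r^m\leq mh$. Since $r^m\geq1/2$, both claims follow.
\end{proof}

Instance (II) is responsible for the second-order term.

\begin{lemma}\label{lem:second}
In (II) with reshuffled batches, if $\delta\leq1$ and $\tau\leq c$, then $\liminf_{E\to\infty}|\E D_{En}|\geq c\delta^2$.
\end{lemma}

\begin{proof}
Let $\bar\E$ denote expectation over the permutations with the Gaussian vectors fixed. This also fixes $X^0$. Define
\[
Q_k:=V'(X_k)-V'(X_k^0)-V''(X_k^0)D_k .
\]
Since $V'''(x)=\frac14(1+x^2)^{-3/2}>0$, we have $Q_k\geq0$. Moreover, $Q_k\geq c\min\{D_k^2,1\}$ on the event $|X_k^0|\leq4$, which has probability at least $3/4$.

As $\bar\E s_{i_k}=0$, we have $\bar\E D_{k+1}=(1-hV''(X_k^0))\,\bar\E D_k-h\,\bar\E Q_k$. Unrolling this recursion and using $V''\leq1$ gives
\begin{equation}\label{eq:unroll}
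-\E D_N\geq h\sum_{k<N}(1-h)^{N-1-k}\,\E Q_k .
\end{equation}

Suppose that $k=o+j$, where $o$ starts a pass and $n/4\leq j\leq3n/4$. At least half of the steps in every pass have this form. Then
\[
\bar\E S_k^2=h^2\varsigma^2\,\frac{j(n-j)}{n-1}\geq\frac3{16}\delta^2 .
\]
Write $D_k=(U_o-S_k)+(U_k-U_o)$. Under $\bar\E$, the variable $S_k$ is centered and independent of $U_o$. Also $U_k-U_o$ has $L^2$ norm $O(\tau\delta)$, by \eqref{eq:U} and Lemma~\ref{lem:tails}. For small $\tau$ it follows that $\bar\E D_k^2\geq\delta^2/16$.

Lemma~\ref{lem:tails} also gives $\bar\E D_k^4\lesssim\delta^4$. By the Paley--Zygmund inequality, $D_k^2\geq\delta^2/32$ with conditional probability at least $c$. Hence $\E Q_k\geq c\delta^2$. The weights in \eqref{eq:unroll} are comparable within a pass and their sum tends to one, so the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

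\begin{proof}
(a) Take $\varsigma=\min\{\sigma_0/\sqrt2,\ 1/(h\sqrt n)\}$, so that $\sigma\leq\sigma_0$ and $\delta\leq1$. In (I), the limiting mean differs from the mean of $\pi$ by at least $h\varsigma/4$. The two versions of (II), with this $\varsigma$ and with $\varsigma=0$, have the same target. By Lemma~\ref{lem:second}, for one of them the limiting mean differs from the mean of $\pi$ by at least $c\delta^2$. Thus one of these three instances has an error in the mean of at least $c\epsilon_0$, where
\[
\epsilon_0:=\min\{1,a_0+na_0^2\}\geq h .
\]

Let $t$ be the total variation distance between its limit law and $\pi$. Both laws have $L^p$ norms $O(\sqrt p)$, by Lemma~\ref{lem:tails} and the strong convexity of $V$. A maximal coupling and H\"older's inequality with $p=\log(e/t)$ give
\[
\epsilon_0\lesssim\sqrt p\,t^{1-1/p}\lesssim t\sqrt{\log(e/t)} .
\]
Hence $t\geq c\epsilon_0/\sqrt{\log(e/\epsilon_0)}\geq c\epsilon_0L_h^{-1/2}$.

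(b) Use (III) with $\varsigma^2=\min\{\sigma_0^2,1/h\}$, so that $h\varsigma\leq1$. The limit $X$ is the sum of a centered Gaussian of variance $(1-h/2)^{-1}\geq1$ and an independent series $h\varsigma\sum_{j\geq0}\pm(1-h)^j$ with i.i.d.\ uniform signs. Since $0\leq\cos u\leq e^{-u^2/2}$ on $[0,1]$,
\[
\E\cos X\leq e^{-1/2}\prod_{j\geq0}\cos\big(h\varsigma(1-h)^j\big)\leq e^{-1/2}e^{-h\varsigma^2/4}.
\]
Under $\pi$ the same expectation equals $e^{-1/2}$, which proves (b).

(c) Use (I) with $\varsigma=\sigma_0/\sqrt2$. The limit is Gaussian. Its variance is $O(1)$ by \eqref{eq:prod}, which holds for every order, and its mean has absolute value at least $cnh\sigma_0$ by Lemma~\ref{lem:first}. The mass it gives to $(-\infty,0]$ therefore differs from $1/2$ by at least $c\min\{1,nh\sigma_0\}$.
\end{proof}

\section{Parameter choices}\label{app:params}

We return to general $M$ and convert Theorem~\ref{thm:main} into a count of gradient evaluations.

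\begin{corollary}
Assume (A1)--(A2) and $K_0<\infty$. Let $\varepsilon\in(0,1)$ and $s^2=\sigma^2/M+\kappa d$. With a suitable constant stepsize, Algorithm~\ref{alg:rr} comes within total variation distance $\varepsilon$ of $\pi$ after
\[
\tilde O\Big(\kappa^2n+\frac{\kappa^2s}{\varepsilon}+\kappa^{3/2}s\sqrt{\frac n\varepsilon}\Big)
\]
batch gradients, and it remains within that distance at the end of every later pass. Here $\tilde O$ hides polylogarithmic factors in $\kappa$, $n$, $s$, $1/\varepsilon$ and $2+K_0$.
\end{corollary}

\begin{proof}
Let $\ell=\log(e\kappa ns/\varepsilon)$. For a small constant $c'$, choose
\[
Mh=c'\min\Big\{\frac1{\kappa n},\ \frac{\varepsilon}{\kappa s\ell^2},\ \frac{\sqrt\varepsilon}{s\ell\sqrt{\kappa n}}\Big\}.
\]
Then $a_*=Mhs$ and $L_h\lesssim\ell\log(e/c')$. The bound in Theorem~\ref{thm:main} is at most $Cc'\log^2(e/c')\,\varepsilon$, which is at most $\varepsilon$ once $c'$ is small enough. The number of steps required is at most $n+\frac{\kappa}{Mh}\big(\log(1+K_0)+L_h\big)$.
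\end{proof}

In the posterior scaling with bounded $\kappa$, we have $s^2\asymp nd$. Dividing the count by $n$ gives $\tilde O(\sqrt{d/\varepsilon}+\sqrt{d/n}/\varepsilon)$ passes. Up to logarithms, this is smaller than the cost of ULA by the factor $\min\{\sqrt n,\varepsilon^{-1/2}\}$, without control variates or stored gradients.

\end{document}
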